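\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{On the amount of independence needed in Quadratic Unconstrained
Binary Optimization with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic Unconstrained Binary Optimization (QUBO) asks for the extreme values of
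$H(J,\eta)=W\sum_{i,j}J_{i,j}\eta_i\eta_j$ on $\{0,1\}^N$. Isopi, Scoppola and Troiani
showed that, for independent identically distributed couplings with zero mean and finite
variance, the normalized minimum and maximum per particle are self-averaging and
universal. They asked what happens for dependent couplings.

We keep the same assumptions on the law of a single coupling, but require only that any
$k$ of the $N^2$ couplings be independent. If $k/N\to\infty$, the optima per particle
converge to their Gaussian limits almost surely and in $L^1$. The convergence is
exponentially fast if the couplings have a finite exponential moment. The result extends
to diluted couplings and to quasirandom interaction graphs whose mean degree increases
to infinity. With bounded third moments, $k\ge N^{4/3}$ is enough to retain the
universality rate $N^{-1/6}$.

The scale $N$ cannot be lowered. For some $c>0$ we construct standard Gaussian couplings,
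any $\lfloor cN\rfloor$ of which are independent, whose maximum per particle does not
converge in probability to the universal value.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Given a real $N\times N$ matrix $J$ and a normalizing constant $W>0$, let
\begin{equation}\label{eq:H}
  H(J,\eta)=W\sum_{1\le i,j\le N}J_{i,j}\eta_i\eta_j,\qquad \eta\in\{0,1\}^N .
\end{equation}
In combinatorial optimization \eqref{eq:H} is the objective function of Quadratic
Unconstrained Binary Optimization (QUBO), and randomly generated matrices $J$ serve as
benchmarks. In statistical mechanics it is the energy of a disordered lattice gas, a
close relative of the Sherrington--Kirkpatrick (SK) model.

For independent Gaussian couplings, the existence of the thermodynamic limit follows from
work of Panchenko \cite{panchenko}, and the ground state was studied in \cite{ST}. Isopi,
Scoppola and Troiani \cite[Theorems 2.1 and 2.2]{IST} treated general independent
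couplings. They proved that the fluctuations of the optima per particle vanish in
probability under a second moment, almost surely under a third moment, and exponentially
fast in the strictly subgaussian case. They also proved that the expected optima per
particle are asymptotically insensitive to the law of the couplings, with error
$O(N^{-1/6})$ under a third moment. Their last open problem concerns couplings that are
not independent, in particular on interaction graphs that are not complete.

Universality for the SK model is treated in \cite{CH,chatterjee05}. More recent work
gives sharp moment conditions for spherical models \cite{SS,kim} and universality of
fluctuations near the critical temperature \cite{CLSX}, always for independent couplings.
Dependence has been handled in the presence of a global structure: Lindeberg's method
extends to exchangeable variables and to variables with controlled conditional moments
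\cite{chatterjee06}, and the pressure of orthogonally invariant Ising models is computed
in the preprint \cite{orth}.

In this paper we assume no global structure. We ask only that any $k$ couplings be
independent, a hypothesis studied for random graphs in \cite{AN}. Each coupling may then
be a function of the others, so neither the Efron--Stein inequality nor Lindeberg's
replacement applies. We show that \emph{universality holds if $k/N\to\infty$ and can fail
if $k\le cN$}. Thus the required order of independence is governed by the number of
sites, and not by the number $N^2$ of couplings. We do not settle the case in which $k/N$
is a large constant. We are not aware of an earlier result identifying the limiting
ground state energy of a mean field spin glass under such a hypothesis.

The closest techniques come from the theory of pseudorandomness. The event
$\{\max_\eta H\le x\}$ is an intersection of $2^N$ halfspaces. The results of
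\cite{DKN,GOWZ} on such intersections require an order of independence polynomial in the
number of halfspaces. The polylogarithmic bounds of \cite{OST} concern a specific
generator. Unlike these works we allow a small shift of the threshold $x$, and we obtain
a bound linear in the logarithm of the number of halfspaces for every $k$-wise
independent law. Our proof adapts an idea of Bazzi \cite{bazzi}, Razborov \cite{razborov}
and Braverman \cite{braverman}: an $L^2$ approximation is multiplied by factors that are
controlled pointwise. We combine it with the Fourier mollification used in \cite{DKN}.

The counterexample also draws on earlier ideas. These are the planting of a binary vector
near a top eigenspace \cite{BKW}, the hiding of a direction by matching moments
\cite{DKS}, and the passage from approximate to exact $k$-wise independence through
duality and hypercontractivity \cite{OZ}. To obtain exact independence of linear order,
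we plant by means of rotations of small blocks of sites.

The results are stated in Section~\ref{sec:main_results} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} lists some remaining questions.

\section{Main results}\label{sec:main_results}

\begin{definition}
A family of random variables is \emph{$k$-wise independent} if every subfamily of at most
$k$ members is independent. Its \emph{independent version} is a family of independent
random variables with the same one-dimensional marginals.
\end{definition}

The couplings are always centered and, as in \cite{IST}, $W$ is fixed by
$W^2\sum_{i,j}\E J_{i,j}^2=N$. We write
\[
  m_{\max,N}=\frac1N\max_\eta H(J,\eta),\qquad
  m_{\min,N}=-\frac1N\min_\eta H(J,\eta).
\]
For independent standard Gaussian couplings the free energy converges at every
temperature \cite{panchenko}. Hence $\E m_{\max,N}=\E m_{\min,N}$ has a limit, which we
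call $\bar m$. The simulations in \cite{ST,IST} give $\bar m\approx0.42$.

For the first theorem, fix a random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. Let
$E_N\subset\{1,\dots,N\}^2$ be the edge set of the interaction graph, and let
$\rho_N\in(0,1]$. We set $J_{i,j}=0$ outside $E_N$. On $E_N$, the law of $J_{i,j}$ is
that of $\xi$ with probability $\rho_N$ and the point mass at $0$ otherwise. The mean
degree is $d_N=\rho_N|E_N|/N$, so that $W=d_N^{-1/2}$. We assume
\begin{equation}\label{eq:graph}
  d_N\to\infty,\qquad
  \max_{A\subset\{1,\dots,N\}}
  \left|\frac{|E_N\cap(A\times A)|}{|E_N|}-\frac{|A|^2}{N^2}\right|\to0 .
\end{equation}

\begin{remark}
The dense and diluted models of \cite{IST} correspond to $E_N=\{1,\dots,N\}^2$ and
$\rho_N=N^{\delta-2}$ with $\delta\in(1,2]$. By the expander mixing lemma, the
quasirandomness condition in \eqref{eq:graph} also holds for regular graphs whose
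nontrivial adjacency eigenvalues are negligible compared with the degree.
\end{remark}

\begin{theorem}\label{thm:limit}
In the setting just described, assume \eqref{eq:graph} and let the couplings be
$k_N$-wise independent, with $k_N/N\to\infty$. The following statements hold for
$m_N=m_{\max,N}$ and for $m_N=m_{\min,N}$.
\begin{enumerate}[label=(\alph*)]
\item $\E|m_N-\bar m|\to0$.
\item If $d_N$ is nondecreasing, then $\sum_N\Prob(|m_N-\bar m|\ge z)<\infty$ for every
$z>0$. In particular $m_N\to\bar m$ almost surely.
\item If $\E e^{s|\xi|}<\infty$ for some $s>0$, then for every $z>0$
\[
  \limsup_{N\to\infty}\frac1N\log\Prob(|m_N-\bar m|\ge z)\le-\frac{z^2}{2}.
\]
\end{enumerate}
\end{theorem}

In addition to relaxing independence, this removes the third moment from
\cite[Theorem 2.1(b)]{IST} and weakens the tail assumption under which the convergence
is exponentially fast. The proof is in Section~\ref{sec:proof_limit}.

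The next statement is quantitative. It allows any interaction graph, and the couplings
need not be identically distributed.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ with the following property. Let $J$ and $\tilde J$ be
$N\times N$ matrices, each with centered $k$-wise independent entries, where $k\ge CN$.
Suppose that $\E J_{i,j}^2=\E\tilde J_{i,j}^2$ for all $i,j$, and that
\[
  \sum_{i,j}\E|WJ_{i,j}|^3\le\Gamma N,\qquad \sum_{i,j}\E|W\tilde J_{i,j}|^3\le\Gamma N.
\]
Then
\[
  \frac1N\Bigl|\E\max_\eta H(J,\eta)-\E\max_\eta H(\tilde J,\eta)\Bigr|
  \le C\Bigl(\sqrt{N/k}+\Gamma^{1/3}\Bigr),
\]
and the same bound holds for the minima.
\end{theorem}

With unit variances and third absolute moments at most $\gamma$, one can take
$\Gamma=\gamma N^{-1/2}$. The rate $N^{-1/6}$ of \cite[Theorem 2.2]{IST} therefore holds
as soon as $k\ge N^{4/3}$. The proof is in Section~\ref{sec:proof_rate}.

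Finally, independence of sublinear order is not enough, even for Gaussian couplings on
the complete graph and even for convergence in probability.

\begin{theorem}\label{thm:counter}
We have $\bar m<0.425$. On the other hand, there is an absolute constant $C$ such that,
for every sequence of positive integers $k_N$, there are $N\times N$ matrices $J$ with
$k_N$-wise independent standard Gaussian entries for which
\[
  \Prob(m_{\max,N}\ge0.429)\ge1-C\sqrt{k_N/N}-o(1).
\]
\end{theorem}

Thus all three conclusions of Theorem~\ref{thm:limit} can fail when
$k_N=\lfloor cN\rfloor$ and $c$ is small. If $k_N=o(N)$, they can fail with the maximum
per particle above $0.429$ with probability tending to one. Replacing $J$ by $-J$ gives
the same statement for the minimum. The proof is in Section~\ref{sec:proof_counter}, and
it does not use simulations.

\section{Proofs}\label{sec:proofs}

It suffices to treat maxima, since the hypotheses are invariant under $J\mapsto-J$. For
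an array $x=(x_e)$ indexed by pairs $e=(i,j)$, put
$M(x)=\max_\eta\sum_{i,j}x_{i,j}\eta_i\eta_j$. We begin with three known tools.

\emph{Lindeberg's bound} (\cite{chatterjee05}; see also \cite[Section 4.2]{IST}). Let $X$
and $\tilde X$ be arrays of independent centered variables with
$\E X_e^2=\E\tilde X_e^2$. For $\beta>0$ set
$\omega_\beta(x)=\min(\beta x^2,\beta^2|x|^3)$. Then
\begin{equation}\label{eq:lindeberg}
  |\E M(X)-\E M(\tilde X)|\le\frac{N\log2}{\beta}
  +\sum_e\E\bigl[\omega_\beta(X_e)+\omega_\beta(\tilde X_e)\bigr].
\end{equation}
Indeed, the free energy at inverse temperature $\beta$ lies between $M$ and
$M+\beta^{-1}N\log2$. Its second and third derivatives in one entry are bounded by
$\beta$ and $\beta^2$, and one exchanges the entries one at a time.

\emph{The Sudakov--Fernique inequality} (see \cite{chatterjeeSF}). Let $(U_t)$ and
$(V_t)$ be centered Gaussian vectors of length $n$. If
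$\E(U_s-U_t)^2\le\E(V_s-V_t)^2$ for all $s,t$, then $\E\max U\le\E\max V$. If these two
quantities always differ by at most $\gamma$, then
$|\E\max U-\E\max V|\le\sqrt{\gamma\log n}$.

\emph{Bernstein's inequality} \cite{freedman}. Let $S$ be a sum of martingale differences
bounded by $c$ in absolute value, whose conditional variances add up to at most $v$. Then
$\Prob(S\ge s)\le\exp\bigl(-s^2/(2v+2cs/3)\bigr)$ for $s>0$.

Theorems~\ref{thm:limit} and~\ref{thm:rate} rest on the following comparison, which holds
for any finite family of linear forms.

\begin{theorem}\label{thm:comparison}
There is an absolute constant $C_0$ with the following property. Let
$X'=(X'_e)_{e\le n}$ be centered and $k$-wise independent, with $|X'_e|\le b$ and
$\sum_e\E (X'_e)^2\le v$, where $b,v>0$. Let $X$ be its independent version. For a finite
nonempty set $T\subset[-1,1]^n$, put $H_t(x)=\sum_et_ex_e$ and $M_T=\max_{t\in T}H_t$.
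Suppose that
\[
  L\ge1+\log|T|,\qquad k\ge C_0L,\qquad r=C_0L\bigl(\sqrt{v/k}+b\bigr).
\]
Then, for every $y\in\R$,
\begin{align}
  \Prob\bigl(M_T(X')\le y-r\bigr)^{1/2}&\le\Prob\bigl(M_T(X)\le y\bigr)^{1/2}+e^{-L},
  \label{eq:lower}\\
  \Prob\bigl(M_T(X')\ge y+r\bigr)^{1/2}&\le\Prob\bigl(M_T(X)\ge y\bigr)^{1/2}+e^{-L}.
  \label{eq:upper}
\end{align}
\end{theorem}

Write $\|\cdot\|$ and $\|\cdot\|'$ for the $L^2$ norms under the laws of $X$ and $X'$.
Let $V_j$ be the space of sums of square integrable functions, each depending on at most
$j$ coordinates. Under the law of $X$, this is the sum of the Hoeffding (Efron--Stein)
spaces of order at most $j$. Put $D=\lfloor k/4\rfloor$, so that $D\ge k/8$. Expanding
the square gives
\begin{equation}\label{eq:isometry}
  \|f\|'=\|f\|\qquad\text{for }f\in V_{2D}.
\end{equation}
In particular, an identity between such sums that holds almost surely for $X$ also holds
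almost surely for $X'$.

\begin{lemma}\label{lem:mult}
For $t\in T$ and $f\in V_{2D-1}$ we have $\|H_tf\|\le\Lambda\|f\|$, where
$\Lambda=2\sqrt{2Dv}+2Db$.
\end{lemma}

\begin{proof}
Let $g\in V_{2D}$. Let $\E_e$ denote integration over $X_e$, and put
$\nabla_eg=g-\E_eg$. The Hoeffding decomposition gives
$\sum_e\|\nabla_eg\|^2\le2D\|g\|^2$. Since $X_e$ is centered and independent of $\E_eg$,
\[
  |\E[X_eg^2]|=\bigl|2\E[X_e(\E_eg)\nabla_eg]+\E[X_e(\nabla_eg)^2]\bigr|
  \le2\|X_e\|\,\|g\|\,\|\nabla_eg\|+b\|\nabla_eg\|^2 .
\]
Summing over $e$ and using the Cauchy--Schwarz inequality, we get
$|\E[H_tg^2]|\le\Lambda\|g\|^2$. By polarization, $|\E[H_tfg]|\le\Lambda\|f\|\|g\|$ for
all $f,g\in V_{2D}$. Now take $g=H_tf$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Set $\zeta=e^{-5L}$, and note that $10|T|\zeta\le e^{-L}$. We take $C_0$ large; in
particular $D\ge5L$.

\emph{Step 1: smooth steps.} Let $p=\lceil3L\rceil\le4L$. Let $\chi$ be the probability
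density proportional to $\bigl(\sin(16u/r)/(16u/r)\bigr)^{2p}$. Its Fourier transform is
bounded by $1$ and vanishes outside $[-\Omega,\Omega]$, where $\Omega=128L/r$. Since
$\sin x/x\ge5/6$ on $[-1,1]$,
\[
  \int_{|u|\ge r/4}\chi(u)\,du\le(6/5)^{2p}\int_4^\infty x^{-2p}\,dx
  \le(0.3)^{2p}\le\zeta .
\]
By a \emph{step} we mean a translate of the distribution function of $\chi$, or one minus
such a translate. A step $a$ takes values in $[0,1]$, and it passes between the levels
$\zeta$ and $1-\zeta$ within an interval of length $r/2$. By Fourier inversion,
$|a^{(D)}|\le\Omega^D$.

Let $\tilde a$ be the Taylor polynomial of $a$ at $0$ of degree $D-1$. Let $f\in V_D$
with $\|f\|\le1$. By \eqref{eq:isometry} and Lemma~\ref{lem:mult}, both norms of
$(a-\tilde a)(H_t)f$ are at most
\[
  \frac{\Omega^D}{D!}\|H_t^Df\|\le\Bigl(\frac{e\Omega\Lambda}{D}\Bigr)^D
  \le\Bigl(\frac{1024e}{C_0}\Bigr)^D\le\zeta .
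\]
Here we used $\Lambda/D\le8(\sqrt{v/k}+b)$. The function $\tilde a(H_t)f$ belongs to
$V_{2D}$. Therefore, for $T_0\subset T$ and $f_t\in V_D$ with $\|f_t\|\le1$,
\begin{equation}\label{eq:transfer}
  \Bigl\|\sum_{t\in T_0}a(H_t)f_t\Bigr\|'
  \le\Bigl\|\sum_{t\in T_0}a(H_t)f_t\Bigr\|+2|T_0|\zeta .
\end{equation}

\emph{Step 2: resampling.} Obtain $X^*$ from $X$ by resampling each coordinate
independently with probability $\theta=5L/D$. The map $u\mapsto\E[u(X^*)\mid X]$
multiplies the Hoeffding component of order $j$ by $(1-\theta)^j$. So if $0\le u\le1$,
if $g=\E[u(X^*)\mid X]$, and if $f$ is the orthogonal projection of $g$ on $V_D$, then
\begin{equation}\label{eq:projection}
  \|f\|\le1,\qquad\|g-f\|\le(1-\theta)^D\le\zeta .
\end{equation}
The difference $H_t(X)-H_t(X^*)$ is a sum of independent centered terms bounded by $2b$.
Its variance is at most $2\theta v\le80Lv/k$. By Bernstein's inequality, the event
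$\mathcal B=\{\max_t|H_t(X)-H_t(X^*)|\ge r/2\}$ satisfies
\begin{equation}\label{eq:bad}
  \Prob(\mathcal B)\le2|T|\exp\Bigl(-\frac{r^2/4}{160Lv/k+2br/3}\Bigr)
  \le2|T|e^{-11L}\le\zeta^2 .
\end{equation}

\emph{Step 3: the lower tail.} Let $t^*$ maximize $H_t(X^*)$, with ties broken by a fixed
rule. Put $g_t=\Prob(t^*=t\mid X)$, and let $f_t$ be its projection on $V_D$. Since
$\sum_tg_t=1$, we have $\sum_tf_t=1$ under both laws. Choose a step with $a\ge1-\zeta$ on
$(-\infty,y-r]$ and $a\le\zeta$ on $[y-r/2,\infty)$. Then
\[
  \ind\{M_T\le y-r\}\le\Bigl|\sum_ta(H_t)f_t\Bigr|+\zeta\sum_t|f_t| .
\]
Take the norm $\|\cdot\|'$, and use \eqref{eq:isometry}, \eqref{eq:transfer} and
\eqref{eq:projection}. This gives
\[
  \Prob\bigl(M_T(X')\le y-r\bigr)^{1/2}\le\Bigl\|\sum_ta(H_t)g_t\Bigr\|+4|T|\zeta .
\]
The sum on the right equals $\E[a(H_{t^*}(X))\mid X]$. Moreover
\[
  0\le a(H_{t^*}(X))\le\ind\{M_T(X^*)\le y\}+\ind_{\mathcal B}+\zeta .
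\]
By Jensen's inequality and \eqref{eq:bad}, the norm of the sum is at most
$\Prob(M_T(X)\le y)^{1/2}+2\zeta$. This proves \eqref{eq:lower}.

\emph{Step 4: the upper tail.} Let $g=\Prob(M_T(X^*)<y\mid X)$, and let $f$ be its
projection on $V_D$. Choose a step with $a\le\zeta$ on $(-\infty,y+r/2]$ and
$a\ge1-\zeta\ge1/2$ on $[y+r,\infty)$. Then
\[
  \ind\{M_T\ge y+r\}\le|1-f|+2\sum_ta(H_t)|f| .
\]
For the first term, $\|1-f\|'=\|1-f\|\le\|1-g\|\le\Prob(M_T(X)\ge y)^{1/2}$. For the
others, note that
\[
  a(H_t(X))\,\ind\{M_T(X^*)<y\}\le\zeta+\ind_{\mathcal B}.
\]
Conditioning on $X$ gives $\|a(H_t)g\|\le2\zeta$. By \eqref{eq:projection} and
\eqref{eq:transfer}, it follows that $\|a(H_t)f\|'\le5\zeta$. These terms contribute at
most $10|T|\zeta$ in total, which proves \eqref{eq:upper}.
\end{proof}

To apply Theorem~\ref{thm:comparison} we truncate. Let $X'=WJ$, and let $X$ be its
independent version. For $b>0$ put
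\[
  Y_e=X_e\ind\{|X_e|\le b\}-\E\bigl[X_e\ind\{|X_e|\le b\}\bigr],\qquad
  S=\sum_e|X_e|\ind\{|X_e|>b\}.
\]
Define $Y'$ and $S'$ from $X'$ in the same way. Then $\E S'=\E S$ and, since the entries
are centered,
\begin{equation}\label{eq:truncation}
  |M(X)-M(Y)|\le S+\E S,\qquad|M(X')-M(Y')|\le S'+\E S .
\end{equation}
Theorem~\ref{thm:comparison} applies to $Y'$ with $2b$ in place of $b$, with $v=N$ and
$T=\{\eta\eta^\top:\eta\in\{0,1\}^N\}$, and with any $L$ such that $2N\le L\le k/C_0$.
Note also that $M(Y)$ and $M(Y')$ lie in $[0,2bN^2]$.

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:proof_limit}

Write $d=d_N$. For every nonnegative function $F$ with $F(0)=0$ we have
$\sum_e\E F(X_e)=Nd\,\E F(\xi/\sqrt d)$. In particular, for fixed $b$,
\begin{equation}\label{eq:ES}
  \E S\le\frac Nb\,\E\bigl[\xi^2;|\xi|>b\sqrt d\,\bigr]=o(N).
\end{equation}

We first identify the limit for the independent version. Let $G$ have independent
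centered Gaussian entries with the same variances as $X$. On $E_N$ these variances equal
$N/|E_N|\le1/d$. By \eqref{eq:lindeberg},
\[
  \frac1N|\E M(X)-\E M(G)|\le\frac{\log2}{\beta}
  +\E\min\Bigl(\beta\xi^2,\frac{\beta^2|\xi|^3}{\sqrt d}\Bigr)+\frac{2\beta^2}{\sqrt d}.
\]
The right side vanishes when $N\to\infty$ and then $\beta\to\infty$. With couplings $G$,
the energies of $\eta$ and $\tau$ have covariance $N|E_N\cap(A\times A)|/|E_N|$, where
$A=\{i:\eta_i\tau_i=1\}$. By \eqref{eq:graph}, this is uniformly within $o(N)$ of
$|A|^2/N$, which is the covariance on the complete graph. The Sudakov--Fernique
inequality gives $\E M(G)/N\to\bar m$. Together with \eqref{eq:truncation} and
\eqref{eq:ES}, this shows that $\E M(Y)/N\to\bar m$ for every fixed $b$.

The function $M$ is $1$-Lipschitz in each entry. Hence the increments of the Doob
martingale of $M(Y)$ are bounded by $2b$, and their conditional variances are at most
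$\E Y_e^2$. By Bernstein's inequality, for either sign and every $z>0$,
\[
  \Prob\bigl(\pm(M(Y)-\E M(Y))\ge zN\bigr)\le e^{-z^2N/(2+2bz)} .
\]
Fix $\eps>0$ and $K\ge2$, and then fix $b<\eps/(2C_0K)$. Apply
Theorem~\ref{thm:comparison} with $L=KN$. Since $k_N/N\to\infty$, for large $N$ we have
$k_N\ge C_0L$ and $r\le\eps N$. Thus, for large $N$,
\begin{equation}\label{eq:Yprime}
  \Prob\Bigl(\Bigl|\frac{M(Y')}{N}-\bar m\Bigr|\ge z+2\eps\Bigr)
  \le4e^{-z^2N/(2+2bz)}+4e^{-2KN}.
\end{equation}
Because $M(Y')\le2bN^2$, the estimates \eqref{eq:truncation}, \eqref{eq:ES} and
\eqref{eq:Yprime} give $\limsup_N\E|m_{\max,N}-\bar m|\le z+2\eps$. This proves (a).

The same estimates give, for large $N$,
\begin{equation}\label{eq:master}
  \Prob(|m_{\max,N}-\bar m|\ge z+4\eps)
  \le4e^{-z^2N/(2+2bz)}+4e^{-2KN}+\Prob(S'>\eps N).
\end{equation}

For (b), let $Z_e=|X'_e|\ind\{b<|X'_e|\le N\}$. For large $N$ these variables are
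$4$-wise independent, and they satisfy $\sum_e\E Z_e\le\eps N/2$ and
$\sum_e\E Z_e^2\le N$. Markov's inequality for the fourth central moment gives
\begin{align*}
  \Prob(S'>\eps N)&\le\sum_e\Prob(|X_e|>N)+C_\eps N^{-4}\Bigl(N^2+\sum_e\E Z_e^4\Bigr)\\
  &\le C'_\eps\bigl(N^{-2}+Nd_N\,\E\min(1,y_N^2)\bigr),
  \qquad y_N=\frac{\xi^2}{N^2d_N}.
\end{align*}
For $\xi\ne0$ we have $Nd_N\min(1,y_N^2)=\xi^2N^{-1}\min(y_N,1/y_N)$. Let $N_0$ be the
first index with $y_{N_0}\le1$. Since $d_N$ is nondecreasing, $y_N\le(N_0/N)^2$ for
$N\ge N_0$, and $1/y_N\le(N/(N_0-1))^2$ for $N<N_0$. Hence
$\sum_NN^{-1}\min(y_N,1/y_N)\le3$. As $\E\xi^2=1$, the probabilities
$\Prob(S'>\eps N)$ are summable. Claim (b) follows from \eqref{eq:master} and the
Borel--Cantelli lemma.

For (c), note that $\E(S')^N=\E S^N$ once $k_N\ge N$. For every fixed $\lambda>0$,
\[
  \Prob(S'>\eps N)\le\frac{N!\,\E e^{\lambda S}}{(\lambda\eps N)^N}
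  \le(\lambda\eps)^{-N}
  \exp\Bigl(Nd\,\E\bigl[e^{\lambda|\xi|/\sqrt d};|\xi|>b\sqrt d\,\bigr]\Bigr).
\]
When $\lambda/\sqrt d\le s/2$, the last exponent is at most
$Nd\,e^{-sb\sqrt d/2}\,\E e^{s|\xi|}=o(N)$. Since $\lambda$ is arbitrary,
$N^{-1}\log\Prob(S'>\eps N)\to-\infty$. Now take $K\ge\max(2,z^2)$ in
\eqref{eq:master}, and let $\eps$ and $b$ tend to zero. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proof_rate}

Choose $b=\Gamma^{1/3}$ and $L=2N$. Then $\E S\le\Gamma N/b^2=bN$. Square
\eqref{eq:lower} and \eqref{eq:upper}, and integrate over $y\in[0,2bN^2]$. This gives
\[
  |\E M(Y')-\E M(Y)|\le2C_0N\bigl(\sqrt{N/k}+2b\bigr)+6bN^2e^{-2N}.
\]
By \eqref{eq:truncation}, replacing $J$ by its independent version therefore changes the
expected maximum by at most $CN(\sqrt{N/k}+b)$. The same holds for $\tilde J$. By
\eqref{eq:lindeberg} with $\beta=1/b$, the expected maxima for the two independent
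versions differ by at most $3bN$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:proof_counter}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. In
this section $|x|$ is the Euclidean norm of a vector, $\|A\|$ is the operator norm of a
matrix, and $\one$ is the all-ones vector. We write $Q_n=I-\one\one^\top/n$ for the
orthogonal projection of $\R^n$ on $\one^\perp$.

\begin{lemma}\label{lem:mbar}
$\bar m\le\max_t\sqrt{2\Phi(t)}\,\varphi(t)<0.425$.
\end{lemma}

\begin{proof}
Take independent standard Gaussian couplings, and let $g$ be a standard Gaussian vector.
Consider the configurations with exactly $\alpha N$ ones, where $\alpha=\Phi(t)$. If
$\eta\cdot\tau=uN$, then
\[
  \E\bigl(H(J,\eta)-H(J,\tau)\bigr)^2=2N(\alpha^2-u^2)\le4N\alpha(\alpha-u)
  =2\alpha\,\E(g\cdot\eta-g\cdot\tau)^2 .
\]
Also $g\cdot\eta\le\sum_i(g_i+t)_+-t\alpha N$, and the right side has mean
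$N\varphi(t)$. By the Sudakov--Fernique inequality, the expected maximum over these
configurations is at most $N\sqrt{2\Phi(t)}\,\varphi(t)$. For $\alpha\in\{0,1\}$ it is
zero. By Gaussian concentration, maximizing over the $N+1$ values of $\alpha$ adds only
$O(\sqrt{N\log N})$.

Since $\Phi$ is log-concave, the function $F=\log(\sqrt{2\Phi}\,\varphi)$ satisfies
$F''\le-1$. Hence $\max F\le F(0.3)+F'(0.3)^2/2$. From $0.6179<\Phi(0.3)<0.6180$ and
$0.3813<\varphi(0.3)<0.3814$ we get $e^{F(0.3)}<0.4241$ and $|F'(0.3)|<0.01$.
\end{proof}

The construction conjugates a Gaussian matrix by a block diagonal orthogonal matrix. The
blocks are chosen so as to carry a random vector of high energy close to $\{0,1\}^N$.
The next lemma shows how to choose one block in a way that is uncorrelated with all cubic
polynomials of that vector.

\begin{lemma}\label{lem:block}
Let $p\in\{0.3,0.6,0.9\}$, $\sigma_p=\sqrt{p(1-p)}$ and $\eps>0$. For every sufficiently
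large multiple $h$ of $10$, and then for every sufficiently large $q$, there are
orthogonal $h\times h$ matrices $O_1,\dots,O_q$ fixing $\one$, and bounded functions
$\psi(s,\cdot):\R^h\to[-1,\infty)$ for $1\le s\le q$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sum_s\psi(s,w)=0$, and $\psi(s,\lambda w)=\psi(s,w)$ for $\lambda>0$.
\item Under the standard Gaussian measure, each $\psi(s,\cdot)$ is orthogonal to all
polynomials of degree at most $3$.
\item If $w$ is standard Gaussian and $s$ has conditional law $(1+\psi(s,w))/q$, then
\[
  \E\dist\bigl(p\one+\sigma_pO_sQ_hw,\{0,1\}^h\bigr)^2\le\eps h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb S$ be the unit sphere of $\one^\perp\subset\R^h$, with its uniform
probability measure. It contains the set
\[
  \mathcal C=\Bigl\{\frac{\eta-p\one}{\sigma_p\sqrt h}:
  \eta\in\{0,1\}^h,\ \sum_i\eta_i=ph\Bigr\}.
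\]
The cubic $c(x)=\sum_ix_i^3$ equals $(1-2p)/(\sigma_p\sqrt h)$ on $\mathcal C$. At the
points $\pm Q_he_i/|Q_he_i|$, where $e_i$ are the coordinate vectors, it equals
$\pm(h-2)/\sqrt{h(h-1)}$. Start from the uniform law on $\mathcal C$, and move a mass
$O(h^{-1/2})$ uniformly to those of these points that have the appropriate sign. This
gives a permutation invariant law on $\mathbb S$ under which $c$ has mean zero.

On $\mathbb S$, every symmetric polynomial of degree at most $3$ is an affine function of
$c$. So this law has the same moments up to order $3$ as the uniform measure. Smooth it
with a continuous rotation invariant probability kernel supported at distance at most
$1/h$. Such a kernel preserves the space of polynomials of degree at most $3$ on
$\mathbb S$, by the Funk--Hecke formula. We obtain a continuous density $1+\phi$ such
that $\phi$ is orthogonal to that space and
\begin{equation}\label{eq:nearC}
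  \int_{\mathbb S}\dist(x,\mathcal C)^2\,(1+\phi(x))\,dx=O(h^{-1/2}).
\end{equation}

Draw $O_1,O_2,\dots$ independently from the Haar measure on the orthogonal matrices
fixing $\one$. For continuous $F$, the law of large numbers and equicontinuity show that,
almost surely, $q^{-1}\sum_{s\le q}F(O_sx)\to\int F$ uniformly in $x\in\mathbb S$. By
separability, we can fix a realization for which this holds for all continuous $F$. Put
$\bar\phi(x)=q^{-1}\sum_{s\le q}\phi(O_sx)$, so that $\sup|\bar\phi|\to0$ as
$q\to\infty$. Define
\[
  \psi(s,w)=\frac{\phi(O_sx)-\bar\phi(x)}{1+\sup|\bar\phi|},\qquad
  x=\frac{Q_hw}{|Q_hw|},
\]
with $\psi=0$ when $Q_hw=0$. Then $\psi\ge-1$, and (i) holds.

For standard Gaussian $w$, the direction $x$ is uniform and independent of
$(|Q_hw|,w\cdot\one)$. This gives (ii). Finally, as $q\to\infty$, the quantity
$\E\dist(O_sx,\mathcal C)^2$ tends to the integral in \eqref{eq:nearC}. Since
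$\E(|Q_hw|-\sqrt h)^2=O(1)$, the expectation in (iii) is $O(\sqrt h)$ for large $q$.
\end{proof}

Property (ii) makes the choices in different blocks nearly independent when the
underlying Gaussian coordinates are weakly correlated.

\begin{lemma}\label{lem:gauss}
Let $\psi_1,\dots,\psi_j:\R^h\to[-K,K]$ be orthogonal to all polynomials of degree at
most $3$ under the standard Gaussian measure. Let $(w_1,\dots,w_j)$ be a centered
Gaussian vector in $\R^{hj}$ with covariance $I+R$. Then
\[
  \Bigl|\E\prod_{a=1}^j\psi_a(w_a)\Bigr|\le\bigl(2^{h+4}K\|R\|^2\bigr)^j .
\]
\end{lemma}

\begin{proof}
The claim is immediate unless $0<\|R\|<1/4$. For complex $z$ with $|z|\le1/(4\|R\|)$, set
\[
  F(z)=\int_{\R^{hj}}\prod_a\psi_a(x_a)\,
  \frac{\exp\bigl(-x^\top(I+zR)^{-1}x/2\bigr)}{(2\pi)^{hj/2}\det(I+zR)^{1/2}}\,dx .
\]
For $|u|\le1/4$ we have $|1+u|\ge3/4$ and $\operatorname{Re}(1+u)^{-1}\ge4/5$.
Diagonalizing $R$, we see that $F$ is analytic and that $|F|\le K^j2^{hj}$.

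The $l$-th derivative of the density at $z=0$ is the standard Gaussian density times a
polynomial of degree at most $2l$. If $l<2j$, each monomial of this polynomial has degree
at most $3$ in some block $x_a$. Hence $F^{(l)}(0)=0$ for $l<2j$. The Schwarz lemma gives
$|F(1)|\le K^j2^{hj}(4\|R\|)^{2j}$.
\end{proof}

The last lemma turns near independence into exact independence. It refines the argument
of \cite{OZ} by giving each order its own weight.

\begin{lemma}\label{lem:repair}
Let $\nu$ be a probability measure on $\{1,\dots,q\}^n$, with density $\ell$ with respect
to the uniform measure. Let $\ell_j$ be the Hoeffding component of $\ell$ of order $j$,
and put
\[
  \Delta=\sum_{j=1}^k\Bigl(\frac{81q^5k}{j}\Bigr)^{j/2}\|\ell_j\|_2 .
\]
There is a probability measure $\mu\ge\nu/(1+\Delta)$ under which the coordinates are
uniform and $k$-wise independent.
\end{lemma}

\begin{proof}
Norms and the symbol $\E$ refer to the uniform measure. The general hypercontractivity
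theorem \cite[Chapter 10]{odonnell} implies that, for any function $f$ with Hoeffding
components $f_j$,
\[
  \sum_j(\theta/q)^j\|f_j\|_2^2\le\|f\|_{1+\theta}^2,\qquad0<\theta\le1 .
\]
Let $f\ge0$ belong to $V_k$, with $\E f=1$. H\"older's inequality gives
$\|f\|_{1+\theta}\le\|f\|_2^{2\theta/(1+\theta)}$. Taking $\theta=1/3$, we obtain
$\|f\|_2\le(3q)^k$. Taking then $\theta=j/k$, we obtain
$\|f_j\|_2\le(qk/j)^{j/2}(3q)^{2j}$. Consequently
\[
  \int f\,d\nu=1+\sum_{j=1}^k\E[f_j\ell_j]\le1+\Delta .
\]
So the linear functional $f\mapsto\E f-(1+\Delta)^{-1}\int f\,d\nu$ is nonnegative on the
nonnegative elements of $V_k$. By Farkas' lemma, it is represented on $V_k$ by a
nonnegative measure $\nu'$. Take $\mu=\nu'+\nu/(1+\Delta)$.
\end{proof}

The admissible measures $\mu$ form a polytope. Choosing its point of least Euclidean norm
makes $\mu$ a measurable function of $\nu$.

We now prove the second assertion of the theorem. Fix a small $\eps>0$. Take $h\ge1/\eps$
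and $q$ such that Lemma~\ref{lem:block} holds for all three values of $p$. Take
$\kappa>0$ such that the semicircle law on $[-\sqrt2,\sqrt2]$ gives mass greater than
$\kappa$ to $[\sqrt2-\eps,\sqrt2]$. The constants $c_1,C_1,C_2,\dots$ below depend only
on these choices. Write $k=k_N$. We may assume that $k/N$ is below a small constant,
because otherwise the assertion is empty for $C$ large.

\emph{Step 1: the matrix.} Let $G$ and $G'$ be independent $N\times N$ matrices with
independent standard Gaussian entries. Put
\[
  Q=Q_N,\qquad g=\frac{(G+G^\top)\one}{\sqrt{2N}},\qquad
  A=\frac{G'+G'^\top}{2\sqrt N}.
\]
List the sites in increasing order of $g_i$. Cut the list into
$n=3\lfloor N/(3h)\rfloor$ consecutive blocks of size $h$, leaving fewer than $3h$ sites
over. Assign the values $p=0.3$, $0.6$ and $0.9$ to the first, second and last third of
the blocks, respectively. Each block uses the objects that Lemma~\ref{lem:block} provides
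for its value of $p$. We write $\psi_a$ for the function attached to block $a$.

For $s\in\{1,\dots,q\}^n$, let $O(s)$ act as $O_{s_a}$ on block $a$, and as the identity
on the remaining sites. Define
\begin{equation}\label{eq:J}
  J=G-QGQ+O(s)\,QG'Q\,O(s)^\top .
\end{equation}
Suppose first that $s$ is uniform and independent of $(G,G')$. The matrix $O(s)$ is
orthogonal and commutes with $Q$. So, given $(G,s)$, the last term in \eqref{eq:J} has
the law of $QG'Q$. Since $G\mapsto QGQ$ is an orthogonal projection, $J$ then has
independent standard Gaussian entries.

Given $(G,G')$, each entry of $J$ depends on at most two coordinates of $s$. It follows
that \emph{if, given $(G,G')$, the coordinates of $s$ are uniform and $2k$-wise
independent, then the entries of $J$ are $k$-wise independent standard Gaussians.}

\emph{Step 2: a planted law for $s$.} Let $\Pi$ be the orthogonal projection on the span
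of the top $\lceil\kappa N\rceil$ eigenvectors of $A$, and put
$\Sigma=N\Pi/\lceil\kappa N\rceil$. Given $(G,G')$, draw a centered Gaussian vector $w$
with covariance $\Sigma$. Then draw the $s_a$ independently, with laws
$(1+\psi_a(s_a,w_a))/q$, where $w_a$ is the restriction of $w$ to block $a$. We call this
joint law \emph{planted}, and we let $\nu$ be the conditional law of $s$ given $(G,G')$.

The density of $\nu$ is $\ell(s)=\E_w\prod_a(1+\psi_a(s_a,w_a))$. By
Lemma~\ref{lem:block}(i), its component of order $j$ is the orthogonal sum
\[
  \ell_j(s)=\sum_{U\subset\{1,\dots,n\},\ |U|=j}\E_w\prod_{a\in U}\psi_a(s_a,w_a).
\]
Let $I+R_U$ be the restriction of $\Sigma$ to the $hj$ sites in the blocks of $U$. The
projection $\Pi$ is uniformly distributed and independent of the blocks. For a fixed unit
vector $x$, the variable $x^\top\Sigma x$ has mean $1$, and it is distributed as a
$(2/\kappa)$-Lipschitz function of a uniform point on the unit sphere. Concentration on
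the sphere and a $1/4$-net give
\[
  \Prob(\|R_U\|>t)\le2\cdot9^{hj}e^{-c_1Nt^2},\qquad\text{and hence}\qquad
  \E\|R_U\|^{4j}\le(C_1j/N)^{2j}.
\]
By Lemma~\ref{lem:gauss},
\[
  \E\|\ell_j\|_2^2\le\binom Nj(C_2j/N)^{2j}\le(C_3j/N)^j .
\]
Apply Lemma~\ref{lem:repair} to $\nu$, with $2k$ in place of $k$. It gives a conditional
law $\mu\ge\nu/(1+\Delta)$, where
\begin{equation}\label{eq:Delta}
  \E\Delta\le\sum_{j\ge1}(C_4k/N)^{j/2}\le C_5\sqrt{k/N}.
\end{equation}
The matrix in the theorem is \eqref{eq:J}, with $s$ drawn from $\mu$. By Step 1 it has
the required independence. Any event concerning $(G,G',s)$ has probability at least its
planted probability minus $\E\Delta$. It remains to show that $m_{\max,N}\ge0.429$ with
planted probability tending to one.

\emph{Step 3: a nearly binary vector.} We now work under the planted law, and we write
$o_P$ and $O_P$ for orders in probability. Let $\mathbf p\in\R^N$ equal the assigned
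value $p$ on each block, and $0.6$ on the remaining sites. Let $B$ act as $\sigma_pQ_h$
on each block, and as $0$ on the remaining sites. Put
\[
  x=\mathbf p+O(s)Bw,\qquad y=\mathbf p-0.6\,\one+Bw .
\]
Then $y\perp\one$ and $x=0.6\,\one+O(s)y$.

The vector $w$ is rotation invariant and independent of $G$, and $|w|^2/N\to1$ in
probability. So, on an enlarged probability space, $w$ is a positive multiple $1+o_P(1)$
of a standard Gaussian vector independent of $G$. Parts (i) and (iii) of
Lemma~\ref{lem:block} and the law of large numbers give
\begin{equation}\label{eq:round}
  \dist(x,\{0,1\}^N)^2\le(\eps+o_P(1))N .
\end{equation}

\emph{Step 4: its energy.} From \eqref{eq:J},
\begin{equation}\label{eq:energy}
  \frac{x^\top Jx}{\sqrt N}
  =0.36\,\frac{\one^\top G\one}{\sqrt N}+0.6\sqrt2\;g\cdot O(s)y+y^\top Ay .
\end{equation}
The first term is $O_P(\sqrt N)$.

Consider the second term. The vector $g$ has covariance $I+\one\one^\top/N$, so it is
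distributed as a standard Gaussian vector plus a common shift of order $N^{-1/2}$. The
vector $O(s)Bw$ sums to zero on each block, and the blocks are consecutive in the order
of $g$. Therefore
\[
  |g\cdot O(s)Bw|\le\sqrt h\,|w|\,\bigl(\max_ig_i-\min_ig_i\bigr)=o_P(N).
\]
Let $t_*=\Phi^{-1}(2/3)$. The upper and lower thirds of the coordinates of $g$ sum to
$\pm\varphi(t_*)N+o_P(N)$. Hence $g\cdot O(s)y=0.6\,\varphi(t_*)N+o_P(N)$.

For the third term, write $y=\lambda w+y^\perp$ with $y^\perp\perp w$. By the law of
large numbers,
\[
  \lambda=\frac{\tr B}{N}+o_P(1)=\Bigl(1-\frac1h\Bigr)\bar\sigma+o_P(1),\qquad
  \bar\sigma=\frac{\sqrt{0.21}+\sqrt{0.24}+\sqrt{0.09}}{3}.
\]
The vector $y$ is a function of $(G,w)$. Given $(G,w)$, the law of $A$ is invariant under
conjugation by orthogonal matrices fixing $w$. To compute the law of $y^\top Ay$, we may
therefore replace $y^\perp$ by a uniform vector of the same length in $w^\perp$,
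conditionally independent of $A$. Since $\|A\|=O_P(1)$ and $\tr A=O_P(1)$, concentration
on the sphere shows that $w^\top Ay^\perp$ and $(y^\perp)^\top Ay^\perp$ are
$O_P(\sqrt N)$. The vector $w$ lies in the range of $\Pi$, so the semicircle law gives
$w^\top Aw\ge(\sqrt2-\eps)|w|^2$ with probability tending to one. Thus
\[
  y^\top Ay\ge(1-\eps)^2\bar\sigma^2(\sqrt2-\eps)N-o_P(N).
\]

Finally, let $\eta$ be a point of $\{0,1\}^N$ closest to $x$. With probability tending to
one, $\|J\|\le2\|G\|+\|G'\|\le7\sqrt N$. By \eqref{eq:round}, replacing $x$ by $\eta$
changes \eqref{eq:energy} by at most $21\sqrt\eps\,N+o_P(N)$. Altogether,
\[
  m_{\max,N}\ge0.36\sqrt2\,\varphi(t_*)+(1-\eps)^2(\sqrt2-\eps)\bar\sigma^2
  -21\sqrt\eps-o_P(1).
\]
We have $t_*<0.431$, so $\varphi(t_*)>0.3635$. Also $\bar\sigma>0.416$. Hence
\[
  \sqrt2\,\bigl(0.36\,\varphi(t_*)+\bar\sigma^2\bigr)>0.4297 .
\]
For a sufficiently small absolute $\eps$, the planted probability of
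$\{m_{\max,N}\ge0.429\}$ therefore tends to one. Together with \eqref{eq:Delta} and
Lemma~\ref{lem:mbar}, this proves the theorem. \qed

\section{Conclusions and open problems}\label{sec:conclusions}

Theorems~\ref{thm:limit} and~\ref{thm:counter} place the order of independence needed for
universality at the scale $N$. They do not describe what happens within that scale. For
$k=KN$ with $K$ large, and with unit variances and bounded third moments,
Theorem~\ref{thm:rate} bounds the limiting error in the expected optimum per particle by
$CK^{-1/2}$. We do not know whether this error vanishes once $K$ exceeds a finite
critical value.

The counterexample relies on the rotation invariance of the Gaussian law. It would be
interesting to find one with $\pm1$ couplings, and to determine how much independence is
needed to prevent the maximum per particle from falling \emph{below} $\bar m$.

The quasirandomness condition in \eqref{eq:graph} was used only to identify the limit in
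the independent Gaussian model. On a general interaction graph, Theorem~\ref{thm:rate}
reduces the expected optimum to that model whenever $k/N\to\infty$ and $\Gamma\to0$. We
have not studied how the resulting value depends on the graph.

\end{document}
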